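# Rewritability into a Simple Conjunctive Regular Path Query Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive regular path query (CRPQ) is simple if each atom is a set of labels or the Kleene star of such a set. We ask whether one can recognize the CRPQs that are equivalent to a simple one. For each of the four fragments with Kleene star studied by Figueira et al. (2020), we show that this is undecidable, even if only one atom of the input is not simple. The problem is decidable for their two fragments without star, and for all six if the rewriting may be a finite union. We also show that it is undecidable whether a union of two CRPQs is equivalent to a single CRPQ. The undecidability results use queries with one distinguished variable, over an alphabet that is part of the input.

## 1 Introduction

Conjunctive regular path queries (CRPQs) search a knowledge base for a pattern whose edges stand for paths described by regular expressions. They form the navigational core of SPARQL and of property graph languages. Reasoning about them is expensive, since containment is ExpSpace-complete (Calvanese et al., 2000). Figueira et al. (2020) observed that nearly all expressions in the Wikidata logs are concatenations of labels $a$, sets of labels $A$, and their closures $a^*$ and $A^*$. They classified containment for six fragments built from these expressions. For instance, it lies in $\Pi^p_2$ when stars apply only to single labels.

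These fragments are syntactic. A query outside them may be equivalent to a member, and an optimizer would like to notice this. We therefore ask: *can one decide whether a given CRPQ is equivalent to a simple one?*

Earlier results suggest a positive answer. One can decide whether a CRPQ is equivalent to a union of conjunctive queries (Barceló et al., 2019), to a union of queries of given treewidth (Figueira and Morvan, 2023), or to a CRPQ with a given number of atoms (Figueira et al., 2025).

**Contribution.** We settle decidability for all six fragments.

1. For the four fragments with Kleene star, the problem is undecidable. This holds for inputs in which every atom has the form $a$ or $a^*$, except for one atom $\varepsilon+dd$. Hence no computable function bounds the size of a smallest simple rewriting.
2. The problem is decidable if the target fragment has no star, or if the rewriting may be a finite union.
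3. The method also applies to unrestricted expressions. It is undecidable whether a union of two CRPQs is equivalent to one CRPQ, so the least number of disjuncts needed to express a query is not computable.

The alphabet in our reductions is not fixed.

**Organization.** Section 2 fixes notation and Section 3 summarizes the results. Sections 4–7 contain the proofs. Section 8 discusses earlier work and Section 9 lists open questions.

## 2 Preliminaries

A **knowledge base** (KB) is a finite directed graph with edge labels from an infinite set. Paths may be empty and may repeat nodes and edges. We write $[n]=\{1,\dots,n\}$.

A **CRPQ** $Q(\bar x)$ is a conjunction of atoms $y\xrightarrow{R}z$, where $R$ is a regular expression with nonempty language $L(R)$. We allow variables that occur in no atom, and repetitions among the **distinguished variables** $\bar x$. An **embedding** of $Q$ in a KB maps variables to nodes so that each atom $y\xrightarrow{R}z$ is witnessed by a path with label in $L(R)$. The image of $\bar x$ is then an **answer**.

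A **UCRPQ** is a finite union of CRPQs. Containment $\subseteq$ and equivalence $\equiv$ compare answers over all KBs. Both are decidable (Florescu et al., 1998; Calvanese et al., 2000).

A **canonical model** of a CRPQ $Q$ replaces each atom by a fresh path labeled with a word of its language, merging the endpoints if that word is empty. We have $Q\subseteq Q'$ iff $Q'$ returns the distinguished tuple on every canonical model of $Q$.

As in Figueira et al. (2020), $a$ stands for one label, $A$ for a disjunction of labels, and CRPQ$(\dots)$ lists the permitted kinds of atoms. The queries in CRPQ$(A,A^*)$ are **simple**. Concatenations abbreviate chains of atoms, and $a^+=aa^*$. For a class $\mathcal F$ of queries, we consider the following problem.

> **Rewritability into $\mathcal F$**
> Given: a query $Q$, which is a CRPQ unless stated otherwise.
> Question: is there an $S\in\mathcal F$ with $Q\equiv S$?

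**Example.** The query $Q(x)\leftarrow x\xrightarrow{(aa)^+}x$ is equivalent to the simple query $x\xrightarrow{a^+}x$, because a cycle can be traversed twice.

In contrast, $Q(x,y)\leftarrow x\xrightarrow{\varepsilon+dd}y$ has no simple rewriting. A rewriting would hold on a single node without edges, so all its atoms would be starred. It would also hold on the path $dd$. Contracting an edge preserves starred atoms, so it would hold between the ends of a single $d$-edge. ∎

## 3 Main Results

| Fragment | Rewriting by one query | Rewriting by a finite union |
|---|---|---|
| CRPQ$(a)$, CRPQ$(A)$ | decidable (4.1) | decidable (†) |
| CRPQ$(a,a^*)$, CRPQ$(A,a^*)$ | **undecidable** (6.1) | decidable (7.2) |
| CRPQ$(a,A^*)$, CRPQ$(A,A^*)$ | **undecidable** (6.1) | decidable (7.2) |

*Table 1: Rewritability of a CRPQ, with theorem numbers in brackets. (†): Barceló et al. (2019).*

In addition, Theorem 7.1 shows that rewritability into CRPQ is undecidable for unions of two CRPQ$(A,a^*)$ queries. All these undecidable problems are $\Sigma^0_1$-complete. For membership in $\Sigma^0_1$, enumerate candidate rewritings and test equivalence.

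The reductions rest on the following idea. A query that holds in several KBs has an embedding in each, and these embeddings give coordinates to its variables. Two long cycles give two coordinates. A rewriting can therefore contain an arbitrarily large grid, although the input contains none. We arrange that a rewriting exists exactly when some grid is too large to be tiled by a given set of tiles.

## 4 No Transitive Closure

Without stars in the target, a product construction yields a single candidate.

**Theorem 4.1.** *Rewritability of UCRPQs into CRPQ$(a)$ and into CRPQ$(A)$ is decidable.*

*Proof.* Every query in these fragments is equivalent to a finite union of CRPQ$(a)$ queries. It is decidable whether the input $Q$ is equivalent to such a union (Barceló et al., 2019, Theorem 11). If it is not, reject. Otherwise find one, $Q_1\vee\dots\vee Q_m$, by enumeration.

Let $\Pi$ be the query whose variables are the tuples $(v_1,\dots,v_m)$ with $v_i$ a variable of $Q_i$. Its distinguished variables are formed componentwise. For each choice of atoms $y_i\xrightarrow{a_i}z_i$ of $Q_i$, it has the atom $\bar y\xrightarrow{a_1+\dots+a_m}\bar z$. For the target CRPQ$(a)$, use only choices with $a_1=\dots=a_m$. The projections show that $Q\subseteq\Pi$.

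Suppose $Q\subseteq S$ with $S$ in the target fragment. Then $S$ has an embedding $h_i$ in each $Q_i$, read as a KB, that respects the distinguished variables. The map $v\mapsto(h_1(v),\dots,h_m(v))$ sends each atom of $S$ to an atom of $\Pi$ with a subset of its labels. Hence $\Pi\subseteq S$. So $Q$ is rewritable iff $\Pi\subseteq Q$. ∎

## 5 Forbidden Patterns

This section lets our reductions restrict attention to KBs that avoid finitely many patterns. It adapts the *disjunction creation* of Figueira et al. (2020), in which spare nodes with loops absorb parts of a query. Here the spare nodes belong to the query itself, and we must control every query equivalent to it.

Fix a finite alphabet $\Gamma$. An **instance** is a KB $K$ over $\Gamma$ with two nodes $s_K,t_K$, possibly equal. It satisfies a binary query $Y(s,t)$ if $(s_K,t_K)$ is an answer. A binary CRPQ over $\Gamma$ is **anchored** if

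- each variable and atom lies on a directed path of the query that starts and ends in $\{s,t\}$, and
- every embedding maps $s$ and $t$ to nodes on nonempty $\Gamma$-labeled cycles.

Fix a finite union $X$ of anchored CRPQs, and anchored CRPQs $F_1,\dots,F_m$, called **forbidden patterns**. An instance is **admissible** if it satisfies no $F_j$. Two queries **agree** if the same admissible instances satisfy them. Fix also an admissible instance $O$ that satisfies $X$. We also read $O$ as a binary CRPQ$(a)$ query.

We use new **frame labels** $g,\ell,r,f_1,\dots,f_m$ and the abbreviations

$$Y\langle v\rangle \;=\; v\xrightarrow{\ell}s\wedge Y(s,t)\wedge t\xrightarrow{r}v,\qquad M_j(v)\;=\;v\xrightarrow{f_j}w\wedge F_j\langle w\rangle .$$

At each use, all variables other than $v$ are fresh. For a binary CRPQ $Y$, define

$$
\begin{aligned}
\widehat Y(\rho)\leftarrow{}& \rho\xrightarrow{g}z\;\wedge\;Y\langle z\rangle\;\wedge\bigwedge_{j}M_j(z)\\
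&\wedge\bigwedge_j\Big(\rho\xrightarrow{g}u_j\wedge O\langle u_j\rangle\wedge\bigwedge_{i\ne j}M_i(u_j)\wedge u_j\xrightarrow{f_j}z\wedge\bigwedge_i u_j\xrightarrow{f_j}u_i\Big).
\end{aligned}
$$

For a union, apply this to each disjunct. Intuitively, $u_j$ could replace $z$ except that it lacks $M_j$. It acquires $M_j$ as soon as $F_j$ occurs at $z$.

**Lemma 5.1.** *If a CRPQ $S$ over $\Gamma$ agrees with $X$, then $\widehat X\equiv\widehat S$.*

*Proof.* Let $\mu$ embed a disjunct of $\widehat X$ in a KB. The $\Gamma$-edges of this KB, with the images of $s,t$ from $X\langle z\rangle$, form an instance satisfying $X$. If this instance is admissible, it satisfies $S$, so $\mu(\rho)$ is an answer to $\widehat S$.

Otherwise some $F_j\langle z\rangle$ holds at $\mu(z)$. Then $\mu(u_j)$ satisfies $M_j$, and hence every $M_i$. It has a $g$-edge from $\mu(\rho)$ and an $f_i$-edge from each $\mu(u_i)$. It also satisfies $S\langle\cdot\rangle$, because $O$ satisfies $S$. Thus $\widehat S$ has an embedding with the same answer that sends $z$ to $\mu(u_j)$.

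The converse containment is symmetric. ∎

**Lemma 5.2.** *If $\widehat X$ is equivalent to a CRPQ $S$, then $X$ agrees with a CRPQ $S'$ that uses only regular expressions occurring in $S$.*

*Proof.* Let $\mathcal K$ be the set of admissible instances satisfying $X$, up to isomorphism. For each $j$, fix an instance $W_j$ satisfying $F_j$.

For $K\in\mathcal K$, define a KB $K^+$. It has nodes $\rho,z,u_j,w_j$ for $j\in[m]$, called **names**. Each name other than $\rho$ has its own **body**: a copy of $K$ for $z$, of $O$ for $u_j$, and of $W_j$ for $w_j$. Such a name has an $\ell$-edge to the $s$-node of its body and an $r$-edge from the $t$-node. The remaining edges are

- $g$-edges from $\rho$ to $z$ and to all $u_j$;
- $f_j$-edges to $w_j$ from $z$ and from all $u_i$ with $i\neq j$;
- $f_j$-edges from $u_j$ to $z$ and to all $u_i$.

The node $\rho$ is an answer to $\widehat X$, and hence to $S$. Fix a corresponding embedding $h_K$ of $S$ and a witnessing path for each atom. The label of that path is the atom's **$K$-word**.

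The **profile** of a variable $v$ is the function that assigns to each $K\in\mathcal K$ the name or body in which $h_K(v)$ lies. Here "the body of $z$" counts as the same value for all $K$, and likewise for the other bodies. An atom is **quiet** if all its $K$-words lie in $\Gamma^*$. Since $\Gamma$-edges occur only inside bodies, the two ends of a quiet atom have the same profile.

*The query $S'$.* Take the variables whose profile is constantly the body of $z$, and the quiet atoms between them. Add distinguished variables $s,t$. Merge with $s$ every variable $v$ such that $h_K(v)=s_K$ for all $K$, and do the same for $t$. Every $K\in\mathcal K$ satisfies $S'$. It remains to show that every admissible instance $D$ satisfying $S'$ satisfies $X$.

*Extending $D$ to a model of $S$.* For each profile $\pi$ that occurs, choose $K_\pi\in\mathcal K$ subject to two conditions, whose hypotheses exclude each other.

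- If $\pi$ takes a value among $u_1,\dots,u_m$, then $\pi(K_\pi)$ is such a value.
- If all values of $\pi$ are bodies, and one of them belongs to $z$ or to some $u_j$, then so does $\pi(K_\pi)$.

Define a **block** $B_\pi$, and a map $h$ from the variables of profile $\pi$ into it, as follows.

- If some value of $\pi$ is a name, $B_\pi$ is one node without edges.
- If $\pi$ is constantly the body of $z$, then $B_\pi=D$, and $h$ follows the embedding of $S'$.
- Otherwise $B_\pi$ is a copy of the body $\pi(K_\pi)$ of $K_\pi^+$, and $h$ follows $h_{K_\pi}$.

In the disjoint union of the blocks, $h$ satisfies all quiet atoms. In the first case, this is because some $K$-word of the atom is empty.

For every other atom, from $v$ to $v'$, add a **bridge**: a path from $h(v)$ to $h(v')$ with fresh interior nodes. Its label is one of the atom's $K$-words that contain a frame label. Among these words, choose the first available of the following:

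1. a word of length at least two;
2. the word $\ell$;
3. the $K_\pi$-word, where $\pi$ is the profile of $v$;
4. any word.

Now $h$ embeds $S$ in the resulting KB $D^+$. So some embedding $\mu$ of a disjunct of $\widehat X$ gives the same answer.

Every bridge contains a frame label, and its interior nodes have one incoming and one outgoing edge. Hence these nodes lie on no $\Gamma$-cycle, and a $\Gamma$-path between block nodes stays in one block. Moreover, a frame edge between two block nodes is a whole bridge. By rule 1, *each $K$-word of its atom is then a single frame label or lies in $\Gamma^*$.*

Call a profile $\pi$ **pure** if all its values are names. We identify it with the only node of $B_\pi$.

*Claim. Let $\pi$ be pure and $Y$ anchored. If $Y\langle\pi\rangle$ holds in $D^+$, then $\pi$ never takes the value $\rho$, and the instance $B_{\pi'}$ satisfies $Y$, where $\pi'(K)$ is the body of $\pi(K)$.*

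Let $p,q$ be the images of $s,t$. They lie on $\Gamma$-cycles, and hence in blocks whose profiles take only bodies as values. Consider the atom that produced the $\ell$-edge from $\pi$ to $p$. For every $K$, its path leads from the name $\pi(K)$ into a body. That path is therefore a single frame edge, namely the $\ell$-edge leaving $\pi(K)$. Thus $\pi(K)\ne\rho$ for all $K$, and $p$ is the $s$-node of $B_{\pi'}$. Symmetrically, $q$ is its $t$-node. Since $Y$ is anchored, all its witnessing paths stay in this block. This proves the claim.

*Locating $\mu(z)$.* The node $\mu(z)$ has incoming edges labeled $g$ and $r$, so it lies in a block. The node $\mu(\rho)$ is the constant profile $\rho$. Hence the $g$-edge between them comes from an atom whose $K$-words are all $\varepsilon$ or $g$. So $\mu(z)$ is a pure profile $\pi$ with values among $\rho,z,u_1,\dots,u_m$. The claim excludes $\rho$.

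Suppose that $\pi$ is not constantly $z$. Then $\pi(K_\pi)=u_j$ for some $j$. Let $w$ be the target of the $f_j$-atom in $M_j(z)$. The node $\mu(w)$ has incoming edges labeled $f_j$ and $r$, so it lies in a block.

Consider the atom that produced the $f_j$-edge from $\pi$ to $\mu(w)$. Its paths start at names, so each $K$-word is empty or a single frame label. By rule 2, none is $\ell$. Therefore $\mu(w)$ is a pure profile $\theta$. By rule 3, the $K_\pi$-word is $\varepsilon$ or $f_j$. It starts at $u_j$, so $\theta(K_\pi)\in\{z,u_1,\dots,u_m\}$.

By the claim, $B_{\theta'}$ satisfies $F_j$. But by the choice of $K_{\theta'}$, this block is $D$, a copy of $O$, or a copy of a member of $\mathcal K$. All of these are admissible, a contradiction.

So $\pi$ is constantly $z$, and the claim shows that $D$ satisfies $X$. ∎

## 6 Transitive Closures

A **tiling system** $T$ consists of $k\ge1$ and relations $H,V\subseteq[k]^2$. An **$n$-tiling** is a map $\tau:[n]^2\to[k]$ with $(\tau(i,j),\tau(i+1,j))\in H$ and $(\tau(i,j),\tau(i,j+1))\in V$ whenever these are defined. We call $T$ **solvable** if it has an $n$-tiling for every $n$. Unsolvability is $\Sigma^0_1$-complete (Berger, 1966).

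**Theorem 6.1.** *From $T$ one can compute a CRPQ $Q$ with one distinguished variable, whose atoms all have the form $a$ or $a^*$ except for one atom $\varepsilon+dd$, such that:*

1. *if $T$ is unsolvable, then $Q$ is equivalent to a query in CRPQ$(a,a^*)$;*
2. *if $T$ is solvable, then $Q$ is equivalent to no query in CRPQ$(A,A^*)$.*

*Hence rewritability is undecidable for every class between these two fragments.*

**Gadgets.** We will use the following gadgets again in Section 7. Let

$$P(s,t)= s\xrightarrow{a}s'\wedge s'\xrightarrow{a^*}s\wedge s'\xrightarrow{e^*}s\;\wedge\;t\xrightarrow{b}t'\wedge t'\xrightarrow{b^*}t\wedge t'\xrightarrow{e^*}t,$$

and let $\alpha=s\xrightarrow{ae^+}s$ and $\beta=t\xrightarrow{be^+}t$. If $P$ holds and $\alpha$ fails, then $s$ has an $a$-loop. If $P$ holds and $\beta$ fails, then $t$ has a $b$-loop.

For a language $L$, the **grid** $G_n[L]$ is

$$s\xrightarrow{a^*}x_1\xrightarrow{a}\cdots\xrightarrow{a}x_n\xrightarrow{a^*}s\;\wedge\;t\xrightarrow{b^*}y_1\xrightarrow{b}\cdots\xrightarrow{b}y_n\xrightarrow{b^*}t\;\wedge\bigwedge_{i,j}x_i\xrightarrow{L}y_j .$$

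Its $L$-atoms are its **cells**. Given languages $L_1,\dots,L_k$ that encode the tiles, the **mismatches** are

$$
\begin{aligned}
&s\xrightarrow{a^*}x\xrightarrow{a}x'\xrightarrow{a^*}s\wedge t\xrightarrow{b^*}y\xrightarrow{b^*}t\wedge x\xrightarrow{L_p}y\wedge x'\xrightarrow{L_q}y&&\text{for }(p,q)\notin H,\\
&s\xrightarrow{a^*}x\xrightarrow{a^*}s\wedge t\xrightarrow{b^*}y\xrightarrow{b}y'\xrightarrow{b^*}t\wedge x\xrightarrow{L_p}y\wedge x\xrightarrow{L_q}y'&&\text{for }(p,q)\notin V.
\end{aligned}
$$

Suppose the grid embeds with each cell witnessed by a word of some $L_p$. If no mismatch holds, these indices $p$ form an $n$-tiling.

Finally, for $N\geq2$, let $Z_a$ be the instance on $\mathbb Z/N\mathbb Z$ with $a$-edges $i\to i+1$, an $e$-edge $1\to0$, and $s=t=0$. Define $Z_b$ likewise. An embedding of a query with fewer than $N$ variables misses some node of the cycle. Number the other nodes $1,\dots,N-1$, starting after the missed one. The **position** of a variable is the number of its image. A cycle edge between images of variables increases the position by exactly one.

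**The reduction.** Let $\Gamma=\{a,b,c,d,e\}$, $L=b^*c^*a^*$, $L_p=b^*c^pa^*$, and

$$X=P\wedge s\xrightarrow{c^*}t\wedge s\xrightarrow{\varepsilon+dd}t .$$

An **error** is a mismatch or one of

$$s\xrightarrow{a^*b^*a^*b^*}t,\qquad s\xrightarrow{a^*b^*c^{k+1}c^*a^*b^*}t .$$

The forbidden patterns are:

- **(F1)** $P\wedge\alpha\wedge\beta$, with $s$ and $t$ identified;
- **(F2)** $P\wedge s\xrightarrow{dd}t\wedge\gamma$, for $\gamma\in\{\alpha,\beta\}$;
- **(F3)** $P\wedge s\xrightarrow{R}t\wedge E$, for $R\in\{d,\;d^3d^*\}$ and each error $E$.

These patterns lie in CRPQ$(a,a^*)$, and they and $X$ are anchored. Let $O$ be one node with an $a$-loop and a $b$-loop. It satisfies $X$, and it is admissible because it has no $d$- or $e$-edge.

**Lemma 6.2.** *If $T$ has no $n$-tiling, then $X$ agrees with*
$$S_n=P\wedge s\xrightarrow{c^*}t\wedge s\xrightarrow{d^*}t\wedge G_n[L].$$

*Proof.* Let $K$ be admissible and satisfy $X$. We need only embed the grid.

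If $s_K=t_K$, then (F1) gives this node a $b$-loop or an $a$-loop. In the first case, map all $y_j$ to it and map the $x_i$ along its $a$-cycle. Then $a$-paths witness the cells. In the second case, map all $x_i$ to it and the $y_j$ along its $b$-cycle, and use $b$-paths.

If $s_K\ne t_K$, there is a $dd$-path between them, so (F2) gives both loops. Map all $x_i$ to $s_K$ and all $y_j$ to $t_K$. The $c$-path witnesses every cell.

Conversely, suppose an admissible $K$ satisfies $S_n$ but not $X$. Its $d$-path then has length one or at least three, so by (F3) no error holds. Each cell's path extends to a path from $s_K$ to $t_K$, with $a$-edges before it and $b$-edges after it. It therefore contains between $1$ and $k$ letters $c$. Since no mismatch holds, we obtain an $n$-tiling, a contradiction. ∎

**Lemma 6.3.** *If $T$ is solvable, then no simple query agrees with $X$.*

*Proof.* Suppose the simple query $S$ does. We construct an admissible instance that satisfies $S$ but not $X$. Let $N\geq2$ exceed the number of variables of $S$, and let $\tau$ be an $N$-tiling. Consider three instances:

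- $K_1$ is $Z_a$ with a $b$-loop at $0$.
- $K_2$ is $Z_b$ with an $a$-loop at $0$.
- $K_3$ has $s\neq t$, an $a$-loop at $s$, a $b$-loop at $t$, and two internally disjoint paths from $s$ to $t$, labeled $c^N$ and $dd$.

All three satisfy $X$. The first two have no $d$-edge and violate $\beta$ and $\alpha$, respectively. The third has no $e$-edge, and its only $d$-path from $s$ to $t$ has length two. So all three are admissible and satisfy $S$. Fix an embedding of $S$ in each, with witnessing paths.

Let $\xi(v)$ and $\eta(v)$ be the positions of a variable $v$ in $K_1$ and $K_2$. The third embedding misses an interior node of the $c$-path. Call $v$ **left** if its image lies on the $c$-path before that node, and **right** otherwise. So $s$ is left and $t$ is right.

The **main nodes** of the new instance $D$ are the triples
$$h(v)=(\xi(v),\eta(v),\text{side of }v),$$
with $s_D=h(s)$ and $t_D=h(t)$. For each atom from $v$ to $v'$, we add a **link** from $h(v)$ to $h(v')$, that is, a path with fresh interior nodes.

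For an atom $A$, the link is one edge. If both variables are left, it takes the label used in $K_1$. If both are right, it takes the label used in $K_2$. Otherwise the atom uses the first $d$-edge of $K_3$, since a $c$-edge cannot skip the missed node. The link is then labeled $d$.

For an atom $A^*$, let $\Lambda\subseteq A$ be the set of labels on its three witnessing paths.

- If $\Lambda$ contains two labels $\sigma\ne\sigma'$, use $(\sigma\sigma')^3$. Call this link **jammed**.
- If $\Lambda=\{\sigma\}$ with $\sigma\in\{a,b,e\}$, use $\sigma\sigma$. Here both variables are on the same side.
- If $\Lambda$ is $\emptyset$, $\{c\}$ or $\{d\}$, the paths in $K_1$ and $K_2$ are empty. So $v$ and $v'$ have the same $\xi$ and the same $\eta$. If they are on the same side, then $h(v)=h(v')$ and no link is needed. Otherwise use $d$ if $\Lambda=\{d\}$, and $c^{\tau(\xi(v),\eta(v))}$ if $\Lambda=\{c\}$.

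Then $h$ embeds $S$ in $D$. Each unjammed link uses a single letter, and the construction gives two further properties of these links.

**(i)** None leads from right to left. Those leading from left to right are exactly those labeled with $c$ or $d$.

**(ii)** On the left, $b$-links preserve $\xi$, and $a$-links of length one increase $\xi$ by one. On the right, $a$-links preserve $\eta$, and $b$-links of length one increase $\eta$ by one.

Call a path **plain** if it leads from $s_D$ to $t_D$ and its label is in $d^*$ or in $a^*b^*c^*a^*b^*$. Such a path is a concatenation of whole links. None of them is jammed, since a jammed link changes label five times. By (i), the path changes side exactly once. Its label is therefore $d$, or lies in $a^*b^*c^pa^*b^*$ with $p\in[k]$.

It follows that $D$ satisfies neither $X$ nor (F2), and that the only possible errors are mismatches. Pattern (F1) fails because $s_D\ne t_D$.

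To exclude mismatches, consider paths
$$s_D\xrightarrow{a^*}x\xrightarrow{L_p}y\xrightarrow{b^*}t_D .$$
Their concatenation is plain. At each of $x$ and $y$ it starts, ends or changes label, so both are main nodes. Its factor $c^p$ is the single link that changes side. Thus $x$ is left, $y$ is right, and (ii) gives
$$p=\tau(\xi(x),\eta(y)).$$

In a horizontal mismatch, this applies to both $(x,y)$ and $(x',y)$. The $a$-edge from $x$ to $x'$ is then a whole link, so $\xi(x')=\xi(x)+1$. Hence $(p,q)\in H$, a contradiction. Vertical mismatches are excluded in the same way. So no error holds, and $D$ is admissible. ∎

*Proof of Theorem 6.1.* Take $Q=\widehat X$. If $T$ has no $n$-tiling, Lemmas 6.2 and 5.1 give $Q\equiv\widehat{S_n}$, which lies in CRPQ$(a,a^*)$. If $T$ is solvable, Lemmas 5.2 and 6.3 exclude a simple rewriting. ∎

**Corollary 6.4.** *For each of the four fragments with Kleene star, no computable function of a rewritable CRPQ bounds the size of its smallest rewriting.*

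*Proof.* Up to renaming variables and labels absent from the input, such a bound would leave finitely many candidates. Each could be tested for equivalence. ∎

## 7 Unions

We first allow a union in the input and arbitrary expressions in the rewriting. Jammed links are no longer available, so we use a different encoding. One cycle now supplies both coordinates of a cell, through the two ends of an atom.

**Theorem 7.1.** *It is undecidable whether a union of two CRPQ$(A,a^*)$ queries with one distinguished variable is equivalent to a CRPQ.*

*Proof.* Given $T$, let $\Gamma=\{a,e,c_1,\dots,c_k\}$ and $C=c_1+\dots+c_k$. Use the gadgets of Section 6 with $b:=a$, $L=a^*+C$ and $L_p=c_p$. Let $X=X_1\vee X_2$, where $X_1$ is $P$ with $s$ and $t$ identified, and
$$X_2=s\xrightarrow{a}s\wedge t\xrightarrow{a}t\wedge s\xrightarrow{C}t .$$

The forbidden patterns are $P\wedge s\xrightarrow{c_i}t\wedge\gamma\wedge E$, where $i\in[k]$, $\gamma\in\{\alpha,\beta\}$, and $E$ is $s\xrightarrow{a^*}t$ or a mismatch. All these queries are anchored. Let $O$ be one node with an $a$-loop.

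The query $\widehat X$ is a union of two CRPQ$(A,a^*)$ queries. By Lemmas 5.1 and 5.2, it suffices to prove the following two statements.

*If $T$ has no $n$-tiling, then $X$ agrees with $S_n=P\wedge s\xrightarrow{\varepsilon+C}t\wedge G_n[L]$.*

In a model of $X_1$, map the grid along the $a$-cycle. In a model of $X_2$, map its two chains to the two loops. This shows $X\subseteq S_n$.

Suppose an admissible instance satisfies $S_n$ but not $X$. Since $X_1$ fails, its two nodes $s,t$ differ and are joined by a $c_i$-edge. Since $X_2$ fails, $\alpha$ or $\beta$ holds. By admissibility, there is no $a$-path from $s$ to $t$ and no mismatch. Each cell is therefore witnessed by an edge $c_p$, and we obtain an $n$-tiling, a contradiction.

*If $T$ is solvable, then $X$ agrees with no CRPQ.*

Suppose it agrees with $S$. Choose $N$ and $\tau$ as in Lemma 6.3. Let $K_0=Z_a$. For $i\in[k]$, let $K_i$ have nodes $s=0$ and $t=1$, an $a$-loop on each, and a $c_i$-edge from $0$ to $1$. These instances satisfy $X$. They are admissible because $K_0$ has no $c_i$-edge and the others have no $e$-edge.

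Fix embeddings $h_0,\dots,h_k$ of $S$ in them, with witnessing paths. Let $\xi(v)$ be the position of $v$ in $K_0$, and call $(h_1(v),\dots,h_k(v))$ its **type**.

Build $D$ from one copy of $K_0$ for each vector in $\{0,1\}^k$. Map $v$ to $h_0(v)$ in the copy given by its type. Thus $s_D$ lies in copy $\bar0$ and $t_D$ in copy $\bar1$. Atoms between variables of equal type are already satisfied.

For any other atom, from $v$ to $v'$, choose a coordinate $i$ in which the types differ. If the types are $\bar0$ and $\bar1$, choose $i=\tau(\xi(v),\xi(v'))$. Add a fresh path carrying the atom's word in $K_i$, which lies in $a^*c_ia^*$. Now $D$ satisfies $S$. It does not satisfy $X$, because $s_D\ne t_D$ and $s_D$ has no $a$-loop.

An $a$-path between nodes of the copies stays in one copy. In particular, none leads from $s_D$ to $t_D$. In a horizontal mismatch, $x$ and $x'$ therefore lie in copy $\bar0$, and $y$ lies in copy $\bar1$. The edges $c_p$ and $c_q$ are then whole added paths. So $x,x',y$ are images of variables, and
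$$p=\tau(\xi(x),\xi(y)),\qquad q=\tau(\xi(x)+1,\xi(y)).$$
This gives $(p,q)\in H$, which is impossible. The vertical case is the same. So $D$ is admissible, and $S$ does not agree with $X$. ∎

Allowing unions in the rewriting has the opposite effect. Different canonical models can now be covered by different disjuncts, and the problem becomes one about words.

A language **separates** $L_1$ from $L_2$ if it contains $L_1$ and is disjoint from $L_2$. For regular $L_1,L_2\subseteq\Theta^*$, the existence of a separator of each of the following kinds is decidable:

- a finite union of **monomials** $B_0^*\sigma_1B_1^*\cdots\sigma_pB_p^*$, with $B_i\subseteq\Theta$ and $\sigma_i\in\Theta$ (Place and Zeitoun, 2014);
- a finite union of **templates** $u_0\Theta^*u_1\cdots\Theta^*u_p$, with $p\geq0$ and $u_i\in\Theta^*$ (Place and Zeitoun, 2015).

These are the languages definable in $\Sigma_2[<]$ and in $\Sigma_1[<,+1,\min,\max]$, respectively.

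**Theorem 7.2.** *For each of the four fragments with Kleene star, it is decidable whether a CRPQ is equivalent to a finite union of queries from that fragment.*

*Proof.* Unions can express $A$-atoms, so it suffices to treat CRPQ$(a,A^*)$ and CRPQ$(a,a^*)$.

Let the atoms of $Q$ have expressions $R_1,\dots,R_m$. Let $\Gamma$ consist of the labels of $Q$ and a fresh label $\#$. A **code** is a word $w=w_1\diamond\cdots\diamond w_m$ with $w_i\in\Gamma^*$. Obtain $K(w)$ from $Q$ by replacing the $i$-th atom with a path labeled $w_i$, as for canonical models.

Let $L_{\rm yes}=L(R_1)\diamond\cdots\diamond L(R_m)$. Let $L_{\rm no}$ consist of the codes $w$ such that $Q$ does not return the distinguished tuple on $K(w)$. The structure $K(w)$ is MSO-interpretable in $w$ and $Q$ is MSO-definable. So $L_{\rm no}$ is effectively regular by Büchi's theorem.

Given an embedding in $K(w)$ of a simple query with at most $n$ variables, cut the words $w_i$ at the images of the variables. This gives at most $n+m$ **pieces**. Each witnessing path is a concatenation of pieces, and only starred atoms use pieces of length at least two.

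*The fragment CRPQ$(a,A^*)$.* We show that a rewriting exists iff a finite union of monomials separates $L_{\rm yes}$ from $L_{\rm no}$.

Suppose a rewriting exists, with at most $n$ variables per disjunct. For $w\in L_{\rm yes}$, embed a disjunct in $K(w)$. In $w$, replace each piece of length at least two by $B^*$, where $B$ is its set of labels. The embedding carries over to $K(w')$ for every $w'$ in the resulting monomial. So this monomial contains $w$ and avoids $L_{\rm no}$. Only finitely many monomials arise.

Conversely, intersect a separator with the set of codes. The result is a finite union of monomials in which $\diamond$ occurs as exactly $m-1$ of the letters $\sigma_i$, and never under a star. Split each monomial at these letters and substitute the parts for $R_1,\dots,R_m$. The resulting simple queries cover all canonical models of $Q$. Their own canonical models satisfy $Q$, since their codes avoid $L_{\rm no}$. Their union is therefore a rewriting.

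*The fragment CRPQ$(a,a^*)$.* Compute $J>m$ such that, for each letter $\sigma$, the words $\sigma^J$ and $\sigma^{2J}$ are syntactically equivalent for both languages. A **run** is a maximal nonempty factor of the form $\sigma^j$, and it is **long** if $j\ge J$.

Let $\mathrm{run}(w)$ replace each run $\sigma^j$ by the letter $(\sigma,\min(j,J))$, and let $\Theta$ be the alphabet of these pairs. This map effectively preserves regularity. Lengthening a long run by a multiple of $J$ changes neither $\mathrm{run}(w)$ nor membership in the two languages. We show that a rewriting exists iff a finite union of templates separates $\mathrm{run}(L_{\rm yes})$ from $\mathrm{run}(L_{\rm no})$.

Suppose a rewriting exists, with $n$ as before. Take $w\in L_{\rm yes}$ and lengthen its long runs until each has more than $n$ interior nodes. Embed a disjunct in $K(w)$. In $\mathrm{run}(w)$, keep the runs of $\diamond$ and the runs containing the first or last letter of a piece. Replace each maximal stretch of other runs by $\Theta^*$. Only finitely many templates arise. A piece used by the embedding is a power of one label, so the replaced stretches are unused.

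Let $w'$ be a code with $\mathrm{run}(w')$ in this template. We may assume that its kept long runs are at least as long as their counterparts in $w$. All $m-1$ letters $\diamond$ are explicit in the template. So $K(w')$ arises from $K(w)$ by replacing unused stretches and by lengthening runs at nodes that are not images of variables. The embedding survives both operations, and hence $w'\notin L_{\rm no}$.

Conversely, take a separator. Refine each template into finitely many that display all $m-1$ letters $\diamond$, and discard those disjoint from $\mathrm{run}(L_{\rm yes})$. The result is still a separator. In its words $u_i$, the label $\#$ does not occur and neighboring runs have different letters.

Translate $(\sigma,j)$ to $\sigma^j$ for $j<J$, translate $(\sigma,J)$ to $\sigma^J\sigma^*$, and translate $\Theta^*$ to $\#$. Split at $\diamond$, substitute into $Q$, expand the concatenations, and delete the $\#$-atoms. The resulting queries cover all canonical models of $Q$.

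Restoring the $\#$-edges in a canonical model of one of these queries gives some $K(w')$ with $\mathrm{run}(w')$ in the template. This KB satisfies $Q$. Since $Q$ does not use $\#$, so does the canonical model. Thus the union is a rewriting. ∎

## 8 Related Work

The six fragments and disjunction creation come from Figueira et al. (2020). Miklau and Suciu (2004) used a related device to remove unions from containment tests for tree patterns. Both constructions concern a given pair of queries, whereas Lemma 5.2 must handle every equivalent query.

The closest rewritability results are positive. Barceló et al. (2019) proved that equivalence to a union of conjunctive queries is ExpSpace-complete. Figueira et al. (2024) lowered this to $\Pi^p_2$ for inputs with stars only over single words. There the restricted expressions describe the input, while here they describe the target. Barceló et al. (2016) and Figueira and Morvan (2023) decide rewritability into acyclic and bounded-treewidth unions. Figueira et al. (2025) minimize the number of atoms of a CRPQ, and the number of atoms per disjunct of a UCRPQ. By Theorem 7.1, no such algorithm exists for the number of disjuncts.

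The product in Theorem 4.1 is a standard tool for fitting queries to finitely many examples (ten Cate and Dalmau, 2015). Antonopoulos et al. (2013) studied CRPQ-definability of a relation on one given graph. Our reductions need infinite families of examples, because the cycles must outgrow each candidate rewriting. Tilings of grids found in canonical infinite structures also underlie the undecidability results of Larrauri (2025) for promise constraint satisfaction.

Known undecidable problems for path queries include determinacy (Głuch et al., 2018) and containment under atom-injective semantics (Figueira and Romero, 2023). Our problems involve no views and use the standard semantics.

## 9 Conclusions and Further Work

Equivalence of CRPQs is decidable, but the existence of an equivalent simple CRPQ is not. Among the targets in Table 1, undecidability occurs exactly when the Kleene star is allowed and union is not. Several questions remain.

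- The number of frame labels depends on the tiling system. Do Theorems 6.1 and 7.1 hold over a fixed alphabet?
- Both reductions rely on directed cycles. Is rewritability decidable for DAG-shaped inputs?
- Is rewritability into CRPQ$(A,a^*)$ decidable when the input is already simple?
- What is the exact complexity of the problems in Theorems 4.1 and 7.2?
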